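\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}

\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\mathrm{Re}\,}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\jj}{\mathbf j}

\begin{document}
\title{The largest convergence rate of multi-agent networks pinned at a single node with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a linear multi-agent network can converge when a single node is pinned through a delay $\tau_p$, and the link weights and the pinning strength are chosen freely. Without transmission delay, the largest exponential rate of a connected undirected network of $n$ nodes is $\gamma_n/\tau_p$, where $\gamma_n$ is an explicit algebraic number that increases to $2$. In the same setting, the pinning delay can accelerate convergence by at most the factor $(1+e^2)/2$, which is sharp. On a strongly connected directed graph, again without transmission delay, the supremum of the rate is $(\frac12\log\ell-\log\log\ell+O(1))/\tau_p$, where $\ell$ is the length of the longest cycle, whichever node is pinned. With a transmission delay $\tau_r>0$, the supremum on such a graph is infinite if and only if $\tau_p/\tau_r$ is the length of a cycle through the pinned node.
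\end{abstract}

\section{Introduction}
A strongly connected network running a consensus protocol \cite{OSM} can be steered to a prescribed value by feedback at just one node \cite{CLL}. Lu and Atay \cite{LA} studied this strategy when both the links and the controller are delayed. If only node $q$ is pinned, the deviations $y_i$ from the prescribed value in their model obey
\begin{equation}\label{model}
\dot y_i(t)=\sum_{j\ne i}A_{ij}\bigl(y_j(t-\tau_r)-y_i(t)\bigr)-c\,\delta_{iq}\,y_i(t-\tau_p),\qquad i=1,\dots,n.
\end{equation}
Here $A_{ij}\ge0$ are the link weights, $c>0$ is the pinning strength, $\tau_r\ge0$ is the \emph{transmission delay}, and $\tau_p>0$ is the \emph{pinning delay}. We work under the following hypothesis.

\textbf{(H)} The underlying graph $\mathcal G$ is strongly connected, it has $n\ge2$ nodes, and exactly one node is pinned.

Performance is measured by the exponential convergence rate $\rho$, which is minus the real part of the dominant characteristic root. In \cite{LA}, admissible pinning delays are estimated, and $\rho$ is approximated for very small and very large $c$. We ask instead how large $\rho$ can be at best. Without delays there is no limit, since all gains can be scaled up. An isolated agent $\dot y=-cy(t-\tau_p)$ has the best rate $1/\tau_p$, reached at $c=1/(e\tau_p)$. One might expect an agent that must also drag a network along to be slower. It turns out that a suitable network is faster, by an amount that depends on its symmetry and its cycles.

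Several related questions have been studied. Gains and pinned nodes were optimized for speed, without delays, in \cite{Zhou}, and leader--follower networks with delayed links were treated in \cite{Pirani}. Moradian and Kia \cite{MK1,MK2} showed that delay can accelerate consensus. For $\dot x=Bx(t-\tau)$ with real negative spectrum they bounded the gain by the factor $e$. Their systems split into scalar modes, whereas (\ref{model}) does not. For scalar delay equations with free coefficients, real roots of maximal multiplicity are dominant \cite{MBN,BMN}. An example is the triple root $-2/\tau$ in PI control of a pure delay; see \cite{Gul}. The constant $2$ also occurs in the bound $2/p$ of Middleton and Miller \cite{MM} on the delay margin of a plant with a real unstable pole $p$. In (\ref{model}), by contrast, the order is arbitrary and the coefficients are constrained by the graph and by the signs of the weights. To our knowledge, the best rate under these constraints has not been determined.

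We begin with undirected networks and $\tau_r=0$. We find the exact optimum for every $n$, and the sharp constant that replaces $e$ (Propositions \ref{p1} and \ref{p2}). We then show that a network with large $\rho\tau_p$ must return the signal of the pinned node after a time very close to $\tau_p$, so that it acts as a Smith predictor \cite{Smith}. For $\tau_r=0$ this gives the optimum on every strongly connected directed graph, up to an absolute additive constant (Proposition \ref{p3}). For $\tau_r>0$ it identifies the cases in which the rate is unlimited (Proposition \ref{p4}).

\section{Notation and Preliminaries}
We write $i\to j$ if agent $i$ reads agent $j$, that is, if $A_{ij}>0$, and we set $A_{ii}=0$. Paths and cycles are directed and do not repeat nodes. Let $L=K-A$ be the Laplacian, where $K=\diag\{L_{ii}\}$ and $L_{ii}=\sum_jA_{ij}$, and let $D=\diag\{\delta_{iq}\}$. The imaginary unit is $\jj$. The Lambert function $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$. The letter $C$ denotes positive absolute constants, which may change from line to line. Put
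\[
\Delta(\lambda)=\lambda I_n+K-Ae^{-\lambda\tau_r}+cDe^{-\lambda\tau_p},\qquad
\rho=-\max\{\Re\lambda:\det\Delta(\lambda)=0\},
\]
and define
\[
R(\mathcal G,q)=\sup\{\rho\tau_p:\ c>0,\ \text{positive weights on the links of }\mathcal G\}.
\]
The weights in this supremum need not be symmetric. By rescaling time, $R$ depends on the delays only through $\tau_r/\tau_p$.

The roots in any right half-plane are bounded, locally uniformly in the parameters. Hence $\rho$ is continuous by Hurwitz's theorem, and zero weights may be used in lower bounds for $R$. We may also discard unpinned nodes. Indeed, let no retained node read a discarded one, and give each discarded node a single link, of weight $d$, along a shortest path to $q$. This multiplies $\det\Delta$ by a power of $\lambda+d$, and $d$ can be arbitrarily large.

Consider the continuous-time Markov chain with jump rates $A_{ij}$. An \emph{excursion} leaves $q$ at time $0$ and first returns to $q$ at a time $T$, after $k$ jumps in all. Let $\nu$ be $L_{qq}$ times the law of $T+k\tau_r$. Summing over the possible walks $q\to i_1\to\dots\to i_k=q$ gives
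\begin{equation}\label{walks}
\int e^{-\lambda t}\nu(dt)=\sum e^{-k\lambda\tau_r}A_{qi_1}\prod_{m=1}^{k-1}\frac{A_{i_mi_{m+1}}}{\lambda+L_{i_mi_m}}.
\end{equation}
Let $M(\lambda)$ be $\Delta(\lambda)$ with row and column $q$ deleted.

\begin{lemma}\label{l1}
Assume (H). For $\Re\lambda>-\rho$, the matrix $M(\lambda)$ is nonsingular, (\ref{walks}) converges absolutely, and
\begin{equation}\label{F}
F(\lambda):=\frac{\det\Delta(\lambda)}{\det M(\lambda)}=\lambda+L_{qq}+ce^{-\lambda\tau_p}-\int e^{-\lambda t}\nu(dt)
\end{equation}
does not vanish. For real $x>-\rho$ we have $F(x)>0$, and the normalization of $e^{-xt}\nu(dt)$ is the law of $T+k\tau_r$ for another chain with the same graph.
\end{lemma}

\begin{IEEEproof}
For real $x$ the off-diagonal entries of $\Delta(x)$ are nonpositive, so the smallest real part of its eigenvalues is itself an eigenvalue. This eigenvalue is continuous in $x$, positive for large $x$, and nonzero for $x>-\rho$. Thus $\Delta(x)$ and its principal submatrix $M(x)$ are nonsingular M-matrices for $x>-\rho$. The Neumann series of $M(x)^{-1}$ about the diagonal therefore converges, and it dominates the series at every $\lambda$ with $\Re\lambda=x$. Taking the Schur complement gives (\ref{F}).

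For the last claim, put $v_q=1$ and $(v_i)_{i\ne q}=e^{-x\tau_r}M(x)^{-1}(A_{iq})_{i\ne q}$. These numbers are positive by (H). The rates $e^{-x\tau_r}A_{ij}v_j/v_i$ out of a node $i\ne q$ add up to $x+L_{ii}$. When they are inserted in (\ref{walks}), the factors $v_i$ cancel and $\lambda$ is replaced by $\lambda+x$.
\end{IEEEproof}

\section{Undirected networks}
In this section $\tau_r=0$ and $L$ is symmetric. The function $G(\lambda)=[(\lambda I_n+L)^{-1}]_{qq}$ has simple real poles with positive residues of total sum one, and its residue at $0$ is $1/n$. Hence
\[
G(\lambda)=\frac1\lambda\prod_{k=1}^r\frac{\lambda+\mu_k}{\lambda+\theta_k},\qquad
0<\mu_1<\theta_1<\dots<\mu_r<\theta_r,\qquad \prod_{k=1}^r\frac{\theta_k}{\mu_k}=n,
\]
and $F=1/G+ce^{-\lambda\tau_p}$. Suppose that $\rho>1$. The zeros of $G$ are zeros of $\det M$, so $\mu_1>1$ by Lemma \ref{l1}. Put $z_k=\mu_k-1$, $p_k=\theta_k-1$, $\kappa=ce^{\tau_p}$, and
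\[
H(s)=\prod_{k=1}^r\frac{s+z_k}{s+p_k},\qquad E=\bigcup_{k=1}^r[z_k,p_k].
\]
Then $H(s)F(s-1)=s-1+\kappa e^{-s\tau_p}H(s)$. The next lemma is the Nyquist criterion for this function.

\begin{lemma}\label{l2}
Let $0<z_1<p_1<\dots<z_r<p_r$. The function $f(s)=s-1+\kappa e^{-s\tau_p}H(s)$ has no zero with $\Re s\ge0$ if and only if $\kappa H(0)>1$ and some $\omega>0$ satisfies
\begin{equation}\label{nyq}
\kappa|H(\jj\omega)|=\sqrt{1+\omega^2},\qquad
\omega\tau_p<\psi(\omega):=\arctan\omega+\int_E\frac{\omega\,dt}{t^2+\omega^2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $\kappa H(0)\le1$, then $f$ has a zero in $[0,\infty)$. Let $\kappa H(0)>1$. By interlacing, $|H(\jj\omega)|^2=1-\sum_k a_k/(\omega^2+p_k^2)$ with all $a_k>0$. Thus $\kappa^2|H(\jj\omega)|^2-1-\omega^2$ is concave in $\omega^2$ and has exactly one positive zero $\omega_c$.

Write $f=(s-1)(1-\Lambda)$ with $\Lambda=\kappa e^{-s\tau_p}H/(1-s)$. The phase of $\Lambda(\jj\omega)$ is $\psi(\omega)-\omega\tau_p$. Let $\phi<\pi$ be its value at $\omega_c$. If $\phi\in2\pi\mathbb Z$, then $f(\jj\omega_c)=0$. Otherwise, since $|\Lambda|>1$ before $\omega_c$ and $|\Lambda|<1$ after it, the argument of $1-\Lambda(\jj\omega)$ changes by $\pi+2\pi\lfloor\phi/2\pi\rfloor$ on $[0,\infty)$. As $\Lambda$ has one pole in the right half-plane, $f$ has $-2\lfloor\phi/2\pi\rfloor$ zeros there. This number is zero exactly when $\phi>0$.
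\end{IEEEproof}

For the frequency in (\ref{nyq}), let $w(t)=1/(t(t^2+\omega^2))$. Then
\[
\log\frac{|H(\jj\omega)|}{H(0)}=\omega^2\int_Ew,\qquad \log\sqrt{1+\omega^2}=\omega^2\int_1^\infty w.
\]
Consequently, $\rho>1$ implies
\begin{equation}\label{three}
\int_Ew<\int_1^\infty w,\qquad \int_E\frac{dt}{1+t}=\log n,\qquad
\tau_p<\frac{\arctan\omega}{\omega}+\int_Etw.
\end{equation}
The network now enters only through the set $E$, over which we can optimize.

\begin{proposition}\label{p1}
Assume (H), $\tau_r=0$, and $L=L^\top$. Let $u_n$ be the unique zero in $(0,1)$ of $\Pi(u)=u^4-2u^3+(4n-2)u-1$. Then
\[
\rho\tau_p\le\gamma_n:=\frac{2}{1+u_n}.
\]
Equality holds for the complete graph with
\[
A_{ij}=\frac{2}{1+u_n^2}\,\frac{\gamma_n}{\tau_p}\quad(i\ne j),\qquad
c=\frac{1+u_n^2}{2u_n}\,e^{-\gamma_n}\,\frac{\gamma_n}{\tau_p}.
\]
\end{proposition}

\begin{IEEEproof}
The polynomial $\Pi$ increases on $[0,1]$, and $\Pi(0)<0<\Pi(1/5)$. So $u_n$ is well defined and $\gamma_n>5/3$. By rescaling time, it suffices to show that $\rho>1$ implies $\tau_p<\gamma_n$.

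Adding $\int_E(t-1)w\le\int_1^\infty(t-1)w$ to the first inequality in (\ref{three}) gives $\int_Etw<\int_1^\infty tw=(\arctan\omega)/\omega$. Hence $\tau_p<2(\arctan\omega)/\omega$. If $\omega\ge1$, this is at most $\pi/2<\gamma_n$.

Let $\omega<1$. We compare $E$ with a single interval $J=[z,p]$, where $1+p=n(1+z)$. Since $\int_Jw\to\infty$ as $z\to0$, there is a $z\in(0,1)$ with $\int_Jw=\int_1^\infty w$. Put $v(t)=t(t^2+\omega^2)/(1+t)$, so that $\int_Evw=\int_Jvw=\log n$. The difference $v(p)/p-v(z)/z$ has the sign of $p+z+pz-\omega^2$, which is positive because $p>1$. Therefore the numbers $\alpha,\beta$ for which $t-\alpha-\beta v(t)$ vanishes at $z$ and $p$ are both positive.

The cubic $(1+t)(t-\alpha-\beta v(t))$ is negative at $0$ and tends to $+\infty$ as $t\to-\infty$, so its third zero is negative. It is thus nonnegative on $J$ and negative on $(0,\infty)\setminus J$. This gives
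\[
\int_E(t-\alpha-\beta v)w\le\int_J(t-\alpha-\beta v)w,
\]
and hence $\int_Etw\le\int_Jtw$. By (\ref{three}), $\omega\tau_p<\psi_J$, where $\psi_J\in(0,\pi)$ is the argument of
\[
\frac{1+\jj\omega/z}{(1-\jj\omega)(1+\jj\omega/p)}=:\frac{N_1}{N_2}.
\]
The choice of $z$ says that $|N_1|=|N_2|$, so $N_1-N_2=\jj\tan(\psi_J/2)(N_1+N_2)$. Set
\[
u=U(z):=\frac{n-1}{z}+1-nz=\frac{p(1-z)}{z}>0 .
\]
The real part of the preceding identity, and the equation $|N_1|=|N_2|$, become
\[
\tan\frac{\psi_J}2=\frac{\omega}{1+u},\qquad \omega^2=u^2\,\frac{1+z}{1-z}-1 .
\]
The first relation gives $\tau_p<2/(1+u)$, so it remains to show that $u>u_n$. We may assume $u<1$. The second relation gives $z>\zeta(u):=(1-u^2)/(1+u^2)$. Since $U$ is decreasing,
\begin{equation}\label{ident}
0<U(\zeta(u))-u=\frac{u\,\Pi(u)}{1-u^4},
\end{equation}
and therefore $u>u_n$.

For equality, take $z=\zeta(u_n)$ and $p=n(1+z)-1$. The identity in (\ref{ident}) gives $U(z)=u_n$, whence
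\[
p=\frac{1-u_n^2}{2u_n},\qquad \frac1{z^2}=1+\frac1{p^2},\qquad 1+\frac1z-\frac1p=\gamma_n .
\]
The complete graph with weights $1+z$ has $H(s)=(s+z)/(s+p)$ and $\det\Delta(s-1)=(s+p)^{n-1}f(s)$. For any $\omega>0$, the choice $\kappa=\sqrt{1+\omega^2}/|H(\jj\omega)|$ satisfies
\[
\kappa^2H(0)^2=\frac{(1+\omega^2)(1+\omega^2/p^2)}{1+\omega^2/z^2}>1 .
\]
By Lemma \ref{l2}, $\rho>1$ if $\tau_p<\psi(\omega)/\omega$ and $c=\kappa e^{-\tau_p}$. As $\omega\to0$, we have $\kappa\to p/z$ and $\psi(\omega)/\omega\to\gamma_n$. By continuity and the upper bound, $\rho=1$ for $\tau_p=\gamma_n$ and $c=(p/z)e^{-\gamma_n}$. Rescaling time gives the stated parameters.
\end{IEEEproof}

\begin{remark}
One finds $\gamma_2\approx1.712$, $\gamma_3\approx1.818$, $\gamma_{10}\approx1.949$, and $\gamma_n=2-\frac1{2n}+O(n^{-2})$. A single unpinned neighbour thus raises the best rate of an isolated agent by $71\%$. At the optimum, $f$ has a triple zero at $0$, in keeping with \cite{MBN,BMN,Gul}. The weaker bound $\rho\tau_p\le2$ can also be obtained by combining Lemma \ref{l2} with \cite{MM}.
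\end{remark}

We next compare a network with its own undelayed version. Let $\rho_0>0$ be the smallest eigenvalue of $L+cD$. It is the rate for the same weights and the same $c$ when $\tau_p=0$.

\begin{proposition}\label{p2}
Assume (H), $\tau_r=0$, and $L=L^\top$. For all $c$ and $\tau_p$,
\[
\rho\le\frac{1+e^2}{2}\,\rho_0 .
\]
The constant, approximately $4.19$, is the smallest one valid for all $n$.
\end{proposition}

\begin{IEEEproof}
Let $b=\tanh1$, so that $1-b=2/(1+e^2)$. It suffices to show that $\rho>1$ implies $\rho_0\ge1-b$. Since $\log(H(b)/H(0))=\int_Eb\,dt/(t(t+b))$, (\ref{three}) gives
\[
\tau_p-\log\frac{H(b)}{H(0)}<1+\int_Ek_\omega,\qquad k_\omega(t)=\frac1{t^2+\omega^2}-\frac{b}{t(t+b)} .
\]
We have $k_\omega=gw$, where $g(t)=(1-b)t+b^2-b(b^2+\omega^2)/(t+b)$ is increasing and $g(1)=(1-b\omega^2)/(1+b)$. If $b\omega^2\le1$, then
\[
\int_Ek_\omega=\int_E(g-g(1))w+g(1)\int_Ew\le\int_1^\infty k_\omega\le\int_1^\infty k_0=1-\log(1+b).
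\]
If $b\omega^2>1$, then $k_\omega\le k_{1/\sqrt b}$. The latter function is positive exactly on $(1,\infty)$ and is at most $k_0$, so the same bound holds. Because $2-\log(1+b)=-\log(1-b)$, we obtain
\[
c=\kappa e^{-\tau_p}>\frac{e^{-\tau_p}}{H(0)}>\frac{1-b}{H(b)} .
\]
Suppose $\rho_0<1-b$. Then $M(-\rho_0)$ is nonsingular, so $c=-1/G(-\rho_0)=\rho_0/H(1-\rho_0)$. This is less than $(1-b)/H(b)$, since $H$ increases on $[0,\infty)$. We have reached a contradiction.

For sharpness, take the optimal networks of Proposition \ref{p1} with $\rho=1$. Then $\rho_0$ is the solution in $(0,1+z)$ of
\[
\frac{x(1+p-x)}{1+z-x}=\frac pz\,e^{-\gamma_n}.
\]
As $n\to\infty$, we have $z\to1$ and $p\to\infty$. After division by $p$, the equation tends to $x/(2-x)=e^{-2}$. Hence $\rho_0\to2/(1+e^2)$.
\end{IEEEproof}

\section{Directed networks}
In (\ref{F}), the delayed pinning term would be cancelled if $\nu$ were a point mass of size $c$ at $\tau_p$. We first show that an approximate cancellation of this kind is the only way to make $\rho\tau_p$ large. The lemma allows any transmission delay.

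\begin{lemma}\label{l3}
There are absolute constants $\rho_*$ and $C$ with the following property. Assume (H), $\tau_p=1$, $\tau_r\ge0$, and $\rho\ge\rho_*$. Then for some $x>-\rho$ the measure $\tilde\nu(dt)=c^{-1}e^{x(1-t)}\nu(dt)$ satisfies, for all $0<\delta\le1/4$,
\[
\tilde\nu([1-\delta,1+\delta])\ge1-\varepsilon,\qquad
\tilde\nu(\{t\ge\delta:|t-1|>\delta\})\le\varepsilon,\qquad
\varepsilon=Ce^{-\rho}\Bigl(1+\frac1{\rho\delta}\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Write $F=P+e^{-\lambda}Q$, where
\[
P(\lambda)=\lambda+L_{qq}-\int_{t\le1/4}e^{-\lambda t}\nu(dt),\qquad
Q(\lambda)=c-\int_{t>1/4}e^{\lambda(1-t)}\nu(dt).
\]
Both functions are concave on the real axis, and
\[
\Re P(\lambda)\ge P(\Re\lambda),\qquad \Re Q(\lambda)\ge Q(\Re\lambda).
\]
The function $P$ is entire and increasing on $\R$, with a single real zero $-\sigma_*\le0$. Let $\sigma=\min\{\rho,\sigma_*\}$.

On $\Re\lambda>-\sigma$ we have $\Re P>0$, and $h=e^{-\lambda}Q/P$ is analytic and omits the value $-1$. For each $x>-\sigma$, the function $e^{\lambda/4}h$ is bounded on $\Re\lambda\ge x$. Put $m(x)=\log(1+\sup_{\Re\lambda=x}|h|)$. The maximum principle for bounded functions on a half-plane gives
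\begin{equation}\label{PL}
|h(\lambda)|\le(e^{m(x)}-1)\,e^{-(\Re\lambda-x)/4},\qquad\Re\lambda\ge x .
\end{equation}

\emph{Step 1: a uniform bound for $h$.} Let $x_1=1-\sigma$, $x_2=9-\sigma$, and $m_1=m(x_1)$. We show that $m_1\le C$, and may assume $m_1>0$. Let $g=\log(1+h)$ be the branch that tends to zero as $\Re\lambda\to\infty$. On $\Re\lambda\ge x_1$ we have $\Re g\le m_1$, that is, $|g/(2m_1-g)|\le1$. The product of this quotient with $e^{(\lambda-x_1)/4}$ is bounded, by (\ref{PL}), and is therefore at most one in modulus. On $\Re\lambda=x_2$ this yields $|g|\le2m_1/(e^2-1)\le m_1/3$. Since $1+|h|\le e^{|g|}$, we get
\begin{equation}\label{contract}
m(x_2)\le m_1/3 .
\end{equation}

For an estimate in the other direction, let $\eta=e^{10-\sigma}P(10-\sigma)$. Positivity of $F(x)$ means that $Q(x)>-e^xP(x)$. Hence both $P$ and $Q+\eta$ have positive real part in the strip $-\sigma<\Re\lambda<10-\sigma$. By the Schwarz--Pick lemma, the modulus of each changes by at most an absolute factor between $x_1+\jj\omega$ and $x_2+\jj\omega$. The same then holds for $\tilde h=e^{-\lambda}(Q+\eta)/P$. On both lines, concavity and $P(-\sigma)\ge0$ give $|P|\ge P(x_1)\ge P(10-\sigma)/10$, so $|\tilde h-h|\le10e^9$. It follows that $m_1\le m(x_2)+C$. Together with (\ref{contract}) and (\ref{PL}), this proves
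\begin{equation}\label{hbound}
|h(\lambda)|\le Ce^{-(\Re\lambda+\sigma)/4},\qquad\Re\lambda\ge1-\sigma .
\end{equation}

\emph{Step 2: $\rho-\sigma\le C$.} Otherwise there is a sequence of networks with $\rho-\sigma\to\infty$. Along it we may assume $P(-\sigma)=0$. Define
\[
\hat P(z)=\frac{P(z-\sigma)}{P(1-\sigma)},\qquad \hat Q(z)=\frac{e^\sigma Q(z-\sigma)}{P(1-\sigma)} .
\]
The function $\hat P+e^{-z}\hat Q$ has no zeros in $\Re z>\sigma-\rho$. The derivative $\hat P'$ is the Laplace transform of a positive measure on $[0,1/4]$. Its mass is at most $e^{1/4}$, because $\hat P(0)=0$ and $\hat P(1)=1$. Thus
\begin{equation}\label{type}
|\hat P(z)|\le2|z|e^{|z|/4},\qquad 1\le\hat P(x)\le x\quad(x\ge1).
\end{equation}
By (\ref{hbound}), $|\hat Q(x)|\le Cxe^{3x/4}$ for $x\ge1$. For $\sigma-\rho<x<1$ we have $\hat Q(x)>-e^x\hat P(x)\ge-e$, while concavity and the values at $1$ and $2$ give $\hat Q(x)\le C(2-x)$. So $|\hat Q(x)|\le Ce^{|x|}$ for all $x>\sigma-\rho$.

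Next, $-\hat Q''$ is a positive mixture of the exponentials $e^{z(1-t)}$, and in particular it is convex on the real axis. For $x=\Re z>1+\sigma-\rho$ this gives
\[
|\hat Q''(z)|\le-\hat Q''(x)\le2\hat Q(x)-\hat Q(x-1)-\hat Q(x+1)\le Ce^{|x|}.
\]
The value $\hat Q(2)$ is bounded, and so is $\hat Q'(2)$ by concavity. Hence $|\hat Q(z)|\le Ce^{2|z|}$ on this half-plane.

By Montel's theorem, along a subsequence $\hat P$ and $\hat Q$ converge locally uniformly to entire functions $P_\infty$ and $Q_\infty$ of exponential type. Let $F_\infty=P_\infty+e^{-z}Q_\infty$. By (\ref{hbound}), $F_\infty(x)=P_\infty(x)(1+O(e^{-x/4}))$ as $x\to+\infty$. In particular $F_\infty\not\equiv0$, so it has no zeros by Hurwitz's theorem. Hadamard's theorem gives $F_\infty=\alpha e^{\beta z}$ with real $\alpha,\beta$, and (\ref{type}) forces $\beta=0$ and $\alpha\ge1$.

The nondecreasing function $P_\infty(x)$ therefore tends to $\alpha$. So $Q_\infty(x)=e^x(\alpha-P_\infty(x))$ is nonnegative and concave on $\R$, and must be the constant $Q_\infty(0)=\alpha$. Then $P_\infty(z)=\alpha(1-e^{-z})$, which contradicts (\ref{type}).

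\emph{Step 3: concentration.} Take $\rho_*$ so large that $\sigma\ge\rho/2\ge2$ and, by (\ref{hbound}), $|h(0)|\le1/2$. Since $c=F(0)=P(0)(1+h(0))$, we have $P(0)\le2c$. Let $x=1-\sigma$. Then
\begin{equation}\label{short}
|P(x+\jj\omega)-P(\jj\omega)|\le|x|+\int_{t\le1/4}(e^{-xt}-1)\,\nu(dt)=P(0)-P(x)\le2c .
\end{equation}
Also $|P(\jj\omega)|\le P(0)+|\omega|P'(0)$, and $P'(0)\le P(0)/\sigma$ by concavity. From (\ref{hbound}) and Step 2 we conclude that
\[
\Bigl|1-\int_{t>1/4}e^{\jj\omega(1-t)}\tilde\nu(dt)\Bigr|=\frac{|Q(x+\jj\omega)|}{c}\le Ce^{-\rho}\Bigl(1+\frac{|\omega|}\rho\Bigr).
\]
At $\omega=0$ this says that $\tilde\nu((1/4,\infty))=1+O(e^{-\rho})$. Subtracting, we obtain a bound of the same form for $\int_{t>1/4}(1-\cos\omega(1-t))\,\tilde\nu(dt)$. The average of the integrand over $0\le\omega\le2/\delta$ is at least $1/2$ when $|t-1|>\delta$. This proves the first assertion, and the part of the second with $t>1/4$. Finally, $e^{-xt}\le(1+1/(|x|\delta))(e^{-xt}-1)$ for $t\ge\delta$, so (\ref{short}) gives $\tilde\nu([\delta,1/4])\le2e^x(1+1/(|x|\delta))$.
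\end{IEEEproof}

When $\tau_r=0$, such precise timing requires a long cycle. Aldous and Shepp \cite{AS} used the quadratic variation of a martingale to bound the variance of a hitting time in terms of the number of states. Cycle lengths appear in related fluctuation bounds of Barato and Seifert \cite{BS}. We adapt the martingale idea, since we only have concentration in probability.

\begin{lemma}\label{l4}
Let $\ell$ be the length of the longest cycle of $\mathcal G$, and let $0<\delta\le1/100$. If the excursions of a chain with graph $\mathcal G$ satisfy $\PP(|T-1|\le\delta\mid T>1/4)\ge0.99$, then $\ell\ge1/(7200\,\delta^2)$.
\end{lemma}

\begin{IEEEproof}
Under $\PP_i$ the chain starts at $i$ and $T$ is the hitting time of $q$, with $T=0$ if $i=q$. Call $r$ a \emph{centre} of $i$ if $\PP_i(|T-r|\le\delta)\ge0.9$. Two centres of the same node differ by at most $2\delta$. Let $\omega=1/(10\delta)$ and $\phi_i=\EE_ie^{\jj\omega T}$. If $i$ has a centre $r$, then $|\phi_i-e^{\jj\omega r}|\le0.3$. We can therefore write $\phi_i=|\phi_i|e^{\jj\omega r_i}$ with $|\phi_i|\ge0.7$ and $|r_i-r|\le4\delta$. Then $r_i$ is within $6\delta$ of every centre of $i$, and $\PP_i(|T-r_i|\le5\delta)\ge0.9$. Note that $r_q=0$. Let $S$ be the set of nodes that have a centre and satisfy $1/3\le r_i\le2/3$.

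Condition the excursion $X_t$ on $T>1/4$, and consider three events.
\begin{enumerate}
\item For all $t\in[1/4,T]$, the number $1-t$ is a centre of $X_t$. This fails with probability at most $0.1$, by the maximal inequality for the martingale $\PP(|T-1|>\delta\mid\mathcal F_t)$, $t\ge1/4$.
\item The sum of $|\phi_i-\phi_j|^2$ over the jumps $i\to j$ after time $1/4$ is at most $2$. This sum is the quadratic variation of the martingale $e^{\jj\omega t}\phi_{X_t}$ stopped at $T$, whose modulus is at most one. So the event fails with probability at most $1/2$.
\item The set $S$ is not visited during $[0,1/4]$. Before conditioning, such a visit is followed by $1/4<T<1-\delta$ with probability at least $0.9$. So the event fails with conditional probability at most $0.01/0.9$.
\end{enumerate}
Fix an excursion for which all three hold. For a jump $i\to j$ after time $1/4$, the first event gives $\omega|r_i-r_j|\le1.2$. Hence $|\phi_i-\phi_j|\ge0.7\sin(\omega|r_i-r_j|)\ge\omega|r_i-r_j|/2$. By the second event, $\sum(r_i-r_j)^2\le800\,\delta^2$ over these jumps.

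Let $\bar r_i$ be the point of $[1/3,2/3]$ nearest to $r_i$. Give each jump $i\to j$ after time $1/4$ the value $\bar r_i-\bar r_j$. Give every earlier jump, including the one out of $q$, the value $0$. The values add up to $1/3$, because $r_{X_{1/4}}\ge3/4-6\delta>2/3$ and $r_q=0$. Their squares add up to at most $800\,\delta^2$.

Put $g_i=r_i$ on $S$ and $g_i=0$ elsewhere. By the third event, the value of every jump $i\to j$ equals $g_i-g_j$ modulo $1/3$. The jumps of a closed walk can be partitioned into cycles. The total value of each cycle is a multiple of $1/3$, so one cycle has total at least $1/3$. The Cauchy--Schwarz inequality on that cycle gives $1/9\le800\,\delta^2\ell$.
\end{IEEEproof}

For lower bounds we use a directed cycle with $N$ unpinned nodes. Let the link leaving $q$ have weight $a$ and the others weight $d$. For $\tau_p=1$,
\begin{equation}\label{cycle}
\det\Delta(\lambda)=(\lambda+d)^N\Bigl[\lambda+a+ce^{-\lambda}-ae^{-(N+1)\lambda\tau_r}\Bigl(\frac d{\lambda+d}\Bigr)^N\Bigr].
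\end{equation}

\begin{proposition}\label{p3}
Assume (H) and $\tau_r=0$, and let $\ell$ be the length of the longest cycle of $\mathcal G$. For every choice of $q$,
\[
W\bigl(\sqrt{\ell/2-1}\,\bigr)\le R(\mathcal G,q)\le W\bigl(\sqrt\ell\,\bigr)+C,
\]
with an absolute constant $C$. In particular, $R(\mathcal G,q)=\frac12\log\ell-\log\log\ell+O(1)$, uniformly in $\mathcal G$ and $q$.
\end{proposition}

\begin{IEEEproof}
Let $\tau_p=1$. For the upper bound, apply Lemma \ref{l3} with $\delta=C_1e^{-\rho}/\rho$. If the absolute constant $C_1$ is large enough, and $\rho$ exceeds another absolute constant, then $\varepsilon\le0.01$ and $\delta\le0.01$. By Lemma \ref{l1}, $\tilde\nu$ is proportional to the law of $T$ for a chain on $\mathcal G$, and Lemma \ref{l4} applies to that chain. It gives $\rho e^\rho\le C\sqrt\ell$, hence $\rho\le W(\sqrt\ell)+C$.

For the lower bound, consider first the cycle (\ref{cycle}). Choose
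\[
a=W(\sqrt N),\qquad d=N+a,\qquad \kappa=a(1+a/N)^N<\sqrt N,\qquad c=\kappa e^{-a}.
\]
With $s=\lambda+a$, the bracket becomes $s+\kappa\bigl(e^{-s}-(1+s/N)^{-N}\bigr)$. Now $(1+s/N)^{-N}=\EE e^{-sY}$ for a gamma variable $Y$ with mean $1$ and variance $1/N$. For $\Re s>0$ we therefore have
\[
|e^{-s}-(1+s/N)^{-N}|\le|s|\,\EE|Y-1|\le|s|/\sqrt N .
\]
So the bracket does not vanish there, and $\rho\ge W(\sqrt N)$.

It remains to imitate this cycle inside $\mathcal G$, although a longest cycle $\mathcal C$ need not contain $q$. For $\ell=2$ the claim is $R\ge0$, which follows by letting $c\to0$. Let $\ell\ge3$. Take a shortest path from $q$ to $\mathcal C$, ending at $v$, and a shortest path from $\mathcal C$ to $q$, starting at $v'$. Deleting $v$ and $v'$ from $\mathcal C$ leaves at most two arcs. Let $i_1\to\dots\to i_N$ be the longer one, so that $N\ge\ell/2-1$. Using the rest of $\mathcal C$ if necessary, we find paths $\Gamma_1$ from $q$ to $i_1$ and $\Gamma_2$ from $i_N$ to $q$ whose interior nodes avoid this arc. The two paths may intersect. Let $Z$ be the set of their interior nodes, and discard all nodes outside $Z\cup\{q,i_1,\dots,i_N\}$.

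Start from zero weights. Give weight $d$ to the links of the arc and to the first link of $\Gamma_2$. Add $B$ to each link of $\Gamma_2$ that starts in $Z$, and add $\epsilon B$ to each link of $\Gamma_1$ that starts in $Z$. Give the first link of $\Gamma_1$ the weight $a/\pi_\epsilon$, where $\pi_\epsilon>0$ is the probability that an excursion reaches $i_1$. This probability does not depend on $B$.

The block of $\Delta$ indexed by $Z$ is $\lambda I+BL_Z$, where $L_Z$ is independent of $B$. It is nonsingular at $\lambda=0$ because the chain can leave $Z$ from every node of $Z$. On any fixed right half-plane, $(\lambda I/B+L_Z)^{-1}$ is thus uniformly bounded for large $B$, and it converges locally uniformly to $L_Z^{-1}$. Taking the Schur complement, we see that the roots in this half-plane stay bounded as $B\to\infty$. They can accumulate only at roots of the network obtained by eliminating $Z$.

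That network is the cycle above, except that a fraction $\epsilon'$ of the weight leaving $i_N$ goes to $i_1$ instead of $q$. The chain follows all of $\Gamma_2$ with probability at least $(1+\epsilon)^{-n}$, so $\epsilon'\to0$ as $\epsilon\to0$. By continuity, $R(\mathcal G,q)\ge W(\sqrt N)$.
\end{IEEEproof}

\begin{remark}
The choice of the pinned node changes $R$ by at most an absolute constant. Since $W(\sqrt N)>2$ for $N\ge219$, the explicit directed cycle above with $220$ nodes is faster than every singly pinned undirected network with the same $\tau_p$ and $\tau_r=0$.
\end{remark}

\section{Networks with transmission delay}
A transmission delay lets a short cycle keep exact time. Whether this removes the limit on the rate depends on an arithmetic relation between the two delays, and the position of the pinned node now matters.

\begin{proposition}\label{p4}
Assume (H) and $\tau_r>0$. Then $R(\mathcal G,q)=\infty$ if and only if $\tau_p/\tau_r$ is the length of a cycle through $q$.
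\end{proposition}

\begin{IEEEproof}
Let $\tau_p=1$. Suppose that $q$ lies on a cycle of length $N+1=1/\tau_r$. Keep only this cycle and put $c=a$. The bracket in (\ref{cycle}) is
\[
\lambda+a+ae^{-\lambda}\bigl(1-(1+\lambda/d)^{-N}\bigr).
\]
Its zeros in $\Re\lambda\ge-a$ are bounded uniformly in $d\ge2a$, and it converges locally uniformly to $\lambda+a$ as $d\to\infty$. Thus $R\ge a$ for every $a>0$.

Conversely, take a sequence of weights and pinning strengths with $\rho\to\infty$. The measure $\nu$ has no mass below $\tau_r$. By Lemmas \ref{l1} and \ref{l3}, there is therefore a sequence of chains on $\mathcal G$ for which $T+k\tau_r\to1$ in probability. Only finitely many walks have $k\tau_r\le2$. Along a subsequence, one fixed walk is thus followed with probability at least some $\pi_0>0$.

Given this walk, $T$ is a sum of $k-1$ independent exponential variables, and it converges in probability to the constant $1-k\tau_r$. The density of the sum is bounded by the smallest of their rates, so all the rates tend to infinity. Hence $T\to0$ and $k\tau_r=1$.

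Suppose that the walk visits an unpinned node twice. Repeating the part between the two visits gives another excursion walk. It has probability at least $\pi_0^2$, and on it $T+k\tau_r\ge1+\tau_r$. This contradicts the convergence in probability. So the walk is a cycle through $q$ of length $1/\tau_r$.
\end{IEEEproof}

\medskip
In summary, the unpinned agents can compensate for part of the pinning delay. Without transmission delay, symmetric links gain less than a factor of two over the best isolated agent, while directed links gain a factor logarithmic in the longest cycle. With transmission delay, the gain on a fixed graph is unlimited precisely when a cycle through the pinned node matches the pinning delay. These statements concern the asymptotic rate of tuned networks, and not transients or sensitivity to parameter errors. The additive constant in Proposition \ref{p3} comes from a compactness argument and is not explicit. The proofs also rely on there being a single pinned node, and we do not know whether $\rho\tau_p<2$ persists for undirected networks with $\tau_r=0$ and several pinned nodes.

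\end{document}
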